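# A Sharp Fuzzifier Threshold for the Convergence of the Gustafson–Kessel Algorithm and Its Axis-Parallel Variant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the Gustafson–Kessel algorithm (GK) and its axis-parallel variant (AGK) converge from every initialization. Suppose that the data lie in $\mathbb R^D$ and cannot be covered by $c$ hyperplanes, where $c$ is the number of clusters. If the fuzzifier satisfies $m>D$, the whole sequence of centres and matrices always converges. If $m<D$, then for every such data set GK has an open set of initializations from which a matrix diverges doubly exponentially. At $m=D$ both behaviours occur, and large random samples give convergence. For AGK the threshold is $D/r$, where the integer $r$ is determined by the ties in the data. The same thresholds hold for possibilistic memberships. These results strengthen the convergence theorem of Höppner and Klawonn. We also sharpen their condition for attractive fixed points and extend it from fuzzy c-means to AGK and GK.

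**Keywords:** fuzzy clustering, Gustafson–Kessel algorithm, convergence, fuzzifier, singular covariance matrix, attractive fixed point

## 1 Introduction

Fuzzy clustering divides data $X=(x_1,\dots,x_n)$ in $\mathbb R^D$ among $c\ge2$ clusters by minimizing

$$Q(\mathbf p,U)=\sum_{i=1}^c\sum_{j=1}^n u_{ij}^m d_{ij}\qquad\text{subject to}\qquad u_{ij}\ge0,\quad\sum_{i=1}^c u_{ij}=1. \tag{1}$$

Here $m>1$ is the fuzzifier. A prototype $p_i=(z_i,A_i)$ consists of a centre and a positive definite matrix, and

$$d_{ij}=(x_j-z_i)^\top A_i(x_j-z_i),\qquad \det A_i=1. \tag{2}$$

Fuzzy c-means (FCM) [4] fixes $A_i=I$, AGK [16] admits diagonal matrices, and GK [11] admits all matrices. Each algorithm minimizes over $U$ and $\mathbf p=(p_1,\dots,p_c)$ in turn.

The prototypes of FCM stay in the convex hull of the data, and its convergence theory [4, 5, 10] can rely on this compactness. The matrices of AGK and GK range over a non-compact set. Höppner and Klawonn [13, Theorem 7] showed that, if every feature has non-zero variance, an AGK step strictly decreases the objective unless it starts at a fixed point. This controls the objective values but not the matrices. Singular covariance matrices are a known problem of GK, and they are usually avoided by modifying the update [3]. The later Jacobian analysis in [7] concerns the local stability of fixed points. To our knowledge, it has not been determined when the unmodified iterations converge from every start.

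We show that the answer depends on one exponent. Each step satisfies

$$\|A_i^{(t+1)}\|\le C\,\|A_i^{(t)}\|^{\theta},\qquad \theta=\frac{m}{m-1}\Bigl(1-\frac rD\Bigr),$$

where $r=1$ for GK. This gives convergence for $\theta<1$, that is, for $m>D/r$. For $\theta>1$ we construct orbits that attain the exponent. In particular, strict descent does not imply convergence of the AGK prototypes, even for $m=2$. The closest analogue of this negative result is due to Biernacki and Chrétien [6], who showed that degenerate solutions attract the EM algorithm for univariate Gaussian mixtures very rapidly. There the objective is unbounded, whereas (1) is bounded below.

Section 2 fixes the notation and section 3 estimates a single step. Section 4 contains the main results. Section 5 treats attractive fixed points, and section 6 concludes. All proofs are in the appendices.

## 2 Fuzzy Clustering Algorithms

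Let $\mathcal S$ be the space of multiples of $I$ (FCM), of diagonal matrices (AGK), or of symmetric matrices (GK). Let $\pi$ be the orthogonal projection onto $\mathcal S$ for the trace inner product. It preserves the semidefinite order $\preceq$. The prototype space $\mathcal P$ consists of the pairs $(z,A)$ with $A\in\mathcal S$ positive definite and $\det A=1$. We use the spectral norm, so $\|A\|\ge1$. Repeated data points are allowed. Throughout,

$$\beta=\frac m{m-1},\qquad \Delta=\operatorname{diam}X .$$

For fixed $\mathbf p$, the objective (1) is minimized by the matrix $\mathcal U(\mathbf p)$ with entries $u_{ij}=d_{ij}^{-1/(m-1)}/\sum_k d_{kj}^{-1/(m-1)}$. If some distances of $x_j$ vanish, its membership is shared equally among those clusters. In both cases

$$u_{ij}^{m-1}d_{ij}=\lambda_j:=\sum_k u_{kj}^m d_{kj}\qquad\text{for all } i. \tag{3}$$

As in [12], we use the reduced objective $J(\mathbf p)=\min_UQ(\mathbf p,U)=\sum_j\lambda_j$.

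For weights $w\in[0,1]^n$ with sum $W>0$ and weighted mean $\bar z$, put

$$S(w)=\pi\Bigl(\sum_j w_j(x_j-\bar z)(x_j-\bar z)^\top\Bigr).$$

Replacing $\bar z$ by another point can only increase this matrix. Hence $S(w)$ is monotone in $w$. For $(z,A)\in\mathcal P$,

$$\sum_j w_j(x_j-z)^\top A(x_j-z)=W(z-\bar z)^\top A(z-\bar z)+\operatorname{tr}(AS(w)). \tag{4}$$

Cluster $i$ has weights $w_{ij}=u_{ij}^m$ with sum $W_i$, and we write $S_i=S(w_i)$. By (4) and the inequality of arithmetic and geometric means, the optimal prototypes for fixed $U$ are

$$z_i'=\frac1{W_i}\sum_jw_{ij}x_j,\qquad A_i'=\varphi_iS_i^{-1},\qquad\text{where }\varphi_i=(\det S_i)^{1/D}, \tag{5}$$

provided that $S_i$ is nonsingular.

A *flat* is an affine subspace for GK, an axis-parallel affine subspace for AGK, and a point or $\mathbb R^D$ for FCM. For non-empty $Y\subset X$, let $\operatorname{fl}(Y)$ be the smallest flat containing $Y$. We say that $Y$ *spans* if $\operatorname{fl}(Y)=\mathbb R^D$. Let $S_Y$ be the matrix $S(w)$ for the indicator $w$ of $Y$. Its rank is $\dim\operatorname{fl}(Y)$. We denote by $s_0$ the smallest non-zero eigenvalue of any $S_Y$.

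The data are *admissible* if they cannot be covered by $c$ proper flats. Any $n>cD$ points in general position are admissible. Finally, let $r$ be the smallest positive codimension of a flat $\operatorname{fl}(Y)$, and call a flat $\operatorname{fl}(Y)$ of this codimension *extremal*. For spanning data we have:

- For FCM, $r=D$.
- For GK, $r=1$.
- For AGK, $r=D$ if no two data points agree in any feature, and $r=1$ if some two agree in exactly one feature.

## 3 Fixed Point Iteration

Substituting $\mathcal U(\mathbf p)$ into (5) defines the iteration $\mathbf p^{(t+1)}=\Phi(\mathbf p^{(t)})$, along which $J$ does not increase. We call an algorithm *globally convergent on $X$* if, from every $\mathbf p^{(0)}\in\mathcal P^c$, the iteration is defined for all $t$ and converges to a fixed point. Cluster $i$ *collapses* if $\|A_i^{(t)}\|\to\infty$.

Let $X$ span. The *level* $\omega(w)$ of a weight vector is the largest $\omega$ for which $\{x_j:w_j\ge\omega\}$ spans. It controls the updated matrix.

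**Lemma 1** *If $\omega=\omega(w_i)>0$, all eigenvalues of $S_i$ lie in $[s_0\omega,\,n\Delta^2]$, and at least $r$ of them are at most $n\Delta^2\omega$. Consequently*

$$\varphi_i\le n\Delta^2\omega^{r/D},\qquad \|A_i'\|\le\frac{n\Delta^2}{s_0}\,\omega^{-(1-r/D)}. \tag{6}$$

The old matrix in turn controls the level, whatever the other prototypes are.

**Lemma 2** *Let $X$ be admissible. Then $\Phi$ is defined on all of $\mathcal P^c$. There is a constant $C=C(X,c,m)$ such that, whenever $\|x_j-z_i\|\le2\Delta$ for all $j$,*

$$\omega(w_i)\ge C^{-1}\|A_i\|^{-\beta},\qquad\|A_i'\|\le C\|A_i\|^\theta,\qquad\theta=\beta(1-r/D). \tag{7}$$

The condition on $z_i$ holds after one step. The passage from boundedness to convergence is the standard Łojasiewicz argument [1, 2], which we include for completeness.

**Lemma 3** *Let $X$ be admissible. If the matrices $A_i^{(t)}$ are bounded, then $\sum_t\|\mathbf p^{(t+1)}-\mathbf p^{(t)}\|<\infty$. The limit is a fixed point of $\Phi$ and a critical point of $J$.*

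## 4 Convergence and Collapse under Φ-Iterations

### 4.1 Probabilistic Memberships

Our main result consists of the following two theorems.

**Theorem 1** *Let $X$ be admissible and $m>D/r$. From every initialization, the sequence of prototypes has finite length and converges to a fixed point of $\Phi$. The limit matrices are bounded by a constant depending only on $X$, $c$ and $m$. Moreover, $J$ attains its infimum.*

**Theorem 2** *Let $X$ be admissible and $1<m<D/r$. Let $H$ be an extremal flat, $Z=X\cap H$ and $Y=X\setminus H$.*

*(a) If the mean of $Y$ is not a point of $Z$, there is an initialization from which cluster 1 collapses.*

*(b) If no point of $Z$ lies in the convex hull of $Y$, there is a non-empty open set of such initializations. For GK, a flat $H$ with this property always exists.*

*For these initializations $\theta^{-t}\log\|A_1^{(t)}\|$ tends to a positive finite limit, where $\theta>1$.*

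The mechanism is as follows. Let cluster 1 be flattened along $H$, and put $a=\|A_1\|$. Points outside $H$ have distance of order $a$ and therefore weight of order $a^{-\beta}$. They supply all the variance across $H$, so the next matrix has norm of order $a^{\beta(1-r/D)}$. The difficulty is that other clusters may also degenerate and capture points of $Z$. By Lemma 2 they cannot do so with a larger exponent, so a sufficient lead of cluster 1 is never lost.

The case of FCM in Theorem 1 is not new. For AGK, the theorem gives global convergence for every $m>1$ when $n>c$ and the data have no ties. A single tie can destroy this. Take $c=m=2$ and

$$X=\{(0,0,0),\,(0,1,1),\,(1,2,2),\,(2,3,3)\}.$$

These data are admissible for AGK and satisfy the hypothesis of [13, Theorem 7]. Theorem 2(b) applies to the plane on which the first feature vanishes, so AGK collapses on an open set, with $\theta=4/3$.

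Admissibility cannot be dropped for any fuzzifier.

**Observation 1** *Consider AGK or GK with $D\ge2$. If $X$ has more than $c$ distinct points and is not admissible, there is a non-empty open set of initializations from which the iteration does not converge to a fixed point.*

Together, these statements give a characterization.

**Corollary 1** *Let $D\ge2$ and $m\ne D$, and let $X$ have more than $c$ distinct points. Then GK is globally convergent on $X$ if and only if $m>D$ and $X$ cannot be covered by $c$ hyperplanes.*

The remaining case $m=D$ includes planar data with the customary fuzzifier $m=2$. Here the answer depends on the data.

**Theorem 3** *Let $m=D\ge2$ and fix $c\ge2$.*

*(a) For both AGK and GK, there are admissible data and an initialization from which a cluster collapses.*

*(b) Let $x_1,x_2,\dots$ be independent samples from a distribution with a density and a finite sixth moment. Almost surely, GK is globally convergent on $(x_1,\dots,x_n)$ for all sufficiently large $n$.*

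Thus, for $D\ge2$, each of AGK and GK is globally convergent on all admissible data exactly when $m>D$. On large samples as in (b), GK is globally convergent exactly when $m\ge D$.

The open set in Theorem 2 may be small, and we do not claim that it contains initializations with $A_i=I$. Below the threshold, an individual run can still be certified.

**Observation 2** *Let $X$ be admissible and $m>1$. Let $J_\infty$ be the minimum, over all proper flats $H$, of the infimum of the objective for $X\setminus H$ with $c-1$ clusters. If $J(\mathbf p^{(t)})<J_\infty$ for some $t$, the iteration converges to a fixed point.*

### 4.2 Possibilistic Memberships

For constants $\eta_i>0$, the possibilistic memberships of [17] and [13] are, respectively,

$$u_{ij}=\frac1{1+(d_{ij}/\eta_i)^{1/(m-1)}}\qquad\text{and}\qquad u_{ij}=\frac1{(1+d_{ij}/\eta_i)^{1/(m-1)}}. \tag{8}$$

The clusters no longer compete, and the hypotheses become simpler.

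**Theorem 4** *Let $X$ span, and use (5) with either formula in (8). If $m>D/r$, the algorithm is globally convergent on $X$. If $1<m<D/r$, a cluster collapses from a non-empty open set of initializations, at the rate given in Theorem 2.*

## 5 Attractive Fixed Points

We return to probabilistic memberships and ask whether a limit is a local minimum. Tests using the full Hessian or Jacobian are well known [7, 14, 15]. Höppner and Klawonn gave a cheaper sufficient condition for FCM [13, Theorem 10]. It reads $\|h\|_2<1$, where

$$h_i=\frac{2\beta}{W_i}\sum_ju_{ij}^m\Bigl(1-u_{ij}+\sum_{k\ne i}u_{kj}\frac{\|x_j-z_i\|}{\|x_j-z_k\|}\Bigr).$$

We follow their idea of bounding the derivative of $\Phi$, but use the norm in which this derivative is self-adjoint. A fixed point is *attractive* if $\Phi$ is a contraction near it for some norm in local coordinates.

Let $\chi=0$ for FCM and $\chi=1-1/D$ for AGK and GK. Define numbers $g_{ij}\ge0$ and a symmetric $c\times c$ matrix $M$ by

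$$g_{ij}^2=u_{ij}^{m-1}\Bigl(\frac2{W_i}+\frac{\chi d_{ij}}{\varphi_i}\Bigr),\qquad \tau^\top M\tau=\beta\sum_j\sum_{i<k}u_{ij}u_{kj}(g_{ij}\tau_i+g_{kj}\tau_k)^2. \tag{9}$$

**Theorem 5** *Let $m>1$ and let $\mathbf p$ be a fixed point with all $d_{ij}>0$. The spectral radius $\varrho$ of the derivative of $\Phi$ at $\mathbf p$ satisfies*

$$\varrho\le\|M\|\le2\max_iM_{ii}.$$

*If $\|M\|<1$, then $\mathbf p$ is attractive and a strict local minimum of $J$. For FCM and GK we also have $\varrho\ge\max_iM_{ii}/\dim\mathcal P$, and $\mathbf p$ is not a local minimum if this bound exceeds 1.*

For FCM and GK, $\|M\|$ therefore determines $\varrho$ up to a factor independent of $c$, $m$ and the data.

**Corollary 2** *For FCM, $\|M\|\le\|h\|_\infty\le\|h\|_2$. Furthermore, a fixed point as in Theorem 5 is attractive if every cluster satisfies*

$$\frac{\sum_ju_{ij}^m(1-u_{ij})}{\sum_ju_{ij}^m}<\frac{m-1}{4m}.$$

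Every fixed point certified by [13, Theorem 10] is thus certified by Theorem 5. When the $h_i$ are equal, the bound improves by a factor of at least $\sqrt c$.

The constant 1 in the test $\|M\|<1$ is close to optimal. Let $D=1$ and $c=m=2$, and take 625 copies of each of $\pm4$ and 798 copies of $0$. The centres $\pm3$ form a fixed point with $W_i=800$, $M_{11}=M_{22}=0.56$ and $M_{12}=0.5159$. Hence $\|M\|=1.0759$. For a common shift of both centres, the forms in (16) below have ratio $B/N=1.0416$, so this point is not a local minimum. The constant therefore cannot be raised to 1.08.

## 6 Conclusion

The fuzzifier decides whether the matrices of a fuzzy clustering algorithm can degenerate. We have obtained the following results.

- On every admissible data set, GK converges from all initializations if $m>D$ and collapses from an open set of them if $m<D$.
- For AGK the threshold is $D/r$, and the same thresholds apply to possibilistic memberships.
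- A $c\times c$ matrix certifies attractive fixed points of FCM, AGK and GK.

We have not classified individual data sets at $m=D/r$. For probabilistic AGK, sharpness also remains open in the exceptional case where, for every extremal flat $H$, the mean of $X\setminus H$ is a data point on $H$.

## A Proofs

The letter $C$ denotes positive constants that may change from line to line. Applying (4) to the indicator of a non-empty set $G\subset X$ gives

$$\sum_{x_j\in G}d_{ij}\ge\operatorname{tr}(A_iS_G)\ge\sigma_{\min}(S_G)\,\|A_i\|, \tag{10}$$

where $\sigma_{\min}$ is the smallest eigenvalue.

**Proof of Lemma 1:** The set $G=\{x_j:w_{ij}\ge\omega\}$ spans, so $S_i\succeq\omega S_G\succeq s_0\omega I$. Clearly $S_i\preceq n\Delta^2I$.

The set $G'=\{x_j:w_{ij}>\omega\}$ does not span. If it is empty, then $S_i\preceq n\Delta^2\omega I$. Otherwise choose $y\in G'$ and replace the mean by $y$. This gives

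$$S_i\preceq\pi\Bigl(\sum_{x_j\in G'}(x_j-y)(x_j-y)^\top\Bigr)+n\Delta^2\omega I .$$

The first term has rank $\dim\operatorname{fl}(G')\le D-r$. By the min-max principle, at least $r$ eigenvalues of $S_i$ are at most $n\Delta^2\omega$. Multiplying the eigenvalue bounds and using $\|A_i'\|=\varphi_i/\sigma_{\min}(S_i)$ yields (6). ■

**Proof of Lemma 2:** Put $\delta=s_0/n$. By (10), none of the sets $\{x_j:d_{kj}<\delta\}$ spans. The $c-1$ such sets with $k\ne i$, together with

$$G_i=\{x_j:d_{kj}\ge\delta\text{ for all }k\ne i\},$$

cover $X$. Since $X$ is admissible, $G_i$ spans.

For $x_j\in G_i$ and $k\ne i$, equation (3) gives $u_{kj}\le u_{ij}(d_{ij}/\delta)^{1/(m-1)}$. The memberships sum to 1, so

$$u_{ij}\ge\bigl(1+(c-1)(d_{ij}/\delta)^{1/(m-1)}\bigr)^{-1}. \tag{11}$$

Hence $\omega(w_i)>0$, and $S_i$ is nonsingular. Under the condition on $z_i$ we have $d_{ij}\le4\Delta^2\|A_i\|$. Since $\|A_i\|\ge1$, inequality (11) gives the first bound in (7). The second follows from (6). ■

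**Proof of Lemma 3:** We first record some properties of $J$ that hold for any $X$. Extend the distances to all positive definite $A_i\in\mathcal S$ by using $A_i/(\det A_i)^{1/D}$ in (2). Then $Q$ is smooth in $\mathbf p$ on an open convex set.

All minimizers $U$ of $Q(\mathbf p,\cdot)$ give the same gradient $\nabla_{\mathbf p}Q$. Indeed, column $j$ of a minimizer is unique unless some $d_{ij}$ vanishes. In that case the column is supported on vanishing distances, and their gradients are zero. By Danskin's theorem [8], $J$ is continuously differentiable and

$$\nabla J(\mathbf p)=\nabla_{\mathbf p}Q(\mathbf p,\mathcal U(\mathbf p)).$$

The function $J$ is definable in the real exponential field, which is o-minimal [20]. It therefore satisfies the Kurdyka–Łojasiewicz inequality [18], [2, section 4], which states the following. For each $\mathbf p^*$ there are a ball around $\mathbf p^*$, a number $\varepsilon>0$, and a continuous concave function $\psi$ on $[0,\varepsilon)$, with $\psi(0)=0$ and $\psi'>0$ on $(0,\varepsilon)$, such that

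$$\psi'\bigl(J(\mathbf p)-J(\mathbf p^*)\bigr)\,\|\nabla J(\mathbf p)\|\ge1$$

for all $\mathbf p$ in the ball with $0<J(\mathbf p)-J(\mathbf p^*)<\varepsilon$.

The iterates lie in a compact convex subset of the extended domain. By Lemmas 1 and 2, the numbers $W_i$ and $\varphi_i$ are bounded away from zero along the orbit. For an iterate $\mathbf p$ and $\mathbf p'=\Phi(\mathbf p)$, equation (4) gives

$$J(\mathbf p)-J(\mathbf p')\ge\sum_i\Bigl[W_i(z_i-z_i')^\top A_i(z_i-z_i')+\varphi_i\bigl(\operatorname{tr}(A_iA_i'^{-1})-D\bigr)\Bigr].$$

The eigenvalues $\nu_l$ of $A_i'^{-1/2}A_iA_i'^{-1/2}$ have product 1 and lie in a fixed compact subset of $(0,\infty)$. Thus

$$\operatorname{tr}(A_iA_i'^{-1})-D=\sum_l(\nu_l-1-\log\nu_l)\ge C^{-1}\|A_i-A_i'\|^2.$$

Moreover, $\nabla_{\mathbf p}Q(\cdot,\mathcal U(\mathbf p))$ vanishes at $\mathbf p'$ and is Lipschitz on the compact set, uniformly in the memberships. We obtain

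$$\|\mathbf p-\mathbf p'\|^2\le C\bigl(J(\mathbf p)-J(\mathbf p')\bigr),\qquad\|\nabla J(\mathbf p)\|\le C\|\mathbf p-\mathbf p'\|. \tag{12}$$

Let $\mathbf p^*$ be an accumulation point, so that $e_t=J(\mathbf p^{(t)})-J(\mathbf p^*)$ decreases to 0. If $\mathbf p^{(t)}$ lies in the ball and $e_t<\varepsilon$, then (12) and the concavity of $\psi$ imply

$$\|\mathbf p^{(t+1)}-\mathbf p^{(t)}\|\le C^2\bigl(\psi(e_t)-\psi(e_{t+1})\bigr).$$

For $e_t=0$ both sides vanish. Choose $t$ such that $\|\mathbf p^{(t)}-\mathbf p^*\|+C^2\psi(e_t)$ is smaller than the radius of the ball. By induction and telescoping, the orbit remains in the ball and has finite length. It converges to $\mathbf p^*$, and (12) gives $\nabla J(\mathbf p^*)=0$.

Finally, consider $Q(\cdot,\mathcal U(\mathbf p^*))$. By (4), its gradient in $z_i$ vanishes only at $z_i'$. There its gradient in $A_i$ is $S_i-D^{-1}\operatorname{tr}(A_iS_i)A_i^{-1}$ when $\det A_i=1$, and this vanishes only at $A_i'$. Hence $\Phi(\mathbf p^*)=\mathbf p^*$. ■

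**Proof of Theorem 1:** The condition $m>D/r$ is equivalent to $\theta<1$. Iterating (7) from $t=1$ gives

$$\limsup_t\|A_i^{(t)}\|\le R:=C^{1/(1-\theta)},$$

so Lemma 3 applies. Every orbit converges, without increasing $J$, to a point of the compact set $\{z_i\in\operatorname{conv}X,\ \|A_i\|\le R\}$. A minimizer of $J$ on this set is therefore a global minimizer. ■

**Proof of Theorem 2:** For GK, the hyperplane of any facet of $\operatorname{conv}X$ satisfies the hypothesis of (b). We prove (a) and (b) together. Steps 1–3 do not use $\theta>1$.

*Step 1: the trapping region.* By admissibility, $Y$ spans. By minimality of $r$, the set $Z\cup\{x_j\}$ spans for every $x_j\in Y$. Let $s_1$ be the smallest non-zero eigenvalue among $S_Z$ and these matrices $S_{Z\cup\{x_j\}}$.

Let $\bar y$ be the mean of $Y$. Put $\mathcal K=\{\bar y\}$ in case (a) and $\mathcal K=\operatorname{conv}Y$ in case (b). Then $\rho=\operatorname{dist}(Z,\mathcal K)>0$. Set

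$$\gamma=\frac r{D-r},\qquad J_0=2\operatorname{tr}S_Y,\qquad K=2^{m+1}Dn\Delta^2\Bigl(\frac{n\Delta^2}{s_0}\Bigr)^{\gamma}.$$

Write $a=\|A_1\|$ and $b=\max_{k\ge2}\|A_k\|$. For a large number $L$, let $\Omega\subset\mathcal P^c$ be the open set defined by these conditions:

- (i) $J(\mathbf p)<J_0$, and $\|x_j-z_i\|<2\Delta$ for all $i,j$;
- (ii) $d_{1j}<Ka^{-\gamma}$ for all $x_j\in Z$;
- (iii) $\operatorname{dist}(z_k,\mathcal K)<\rho/2$ for all $k\ge2$;
- (iv) $a^\gamma>(Lb)^D$.

The constants $C$ below do not depend on $L$. By (iv), $a$ is large when $L$ is large.

To see that $\Omega$ is non-empty, take $p_k=(\bar y,I)$ for $k\ge2$ and $z_1\in Z$. Let $A_1$ have eigenvalue $a^{-\gamma}$ along $H$ and eigenvalue $a$ orthogonally to $H$. Then $A_1\in\mathcal S$ and $\det A_1=1$. We have $d_{1j}\le\Delta^2a^{-\gamma}<Ka^{-\gamma}$ on $Z$, and $J\le n\Delta^2a^{-\gamma}+\operatorname{tr}S_Y$. So (i)–(iv) hold for all sufficiently large $a$.

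*Step 2: the memberships in $\Omega$.* Let $x_j\in Z$ and $k\ge2$. Since $\sigma_{\min}(A_k)\ge b^{1-D}$, condition (iii) gives $d_{kj}\ge b^{1-D}\rho^2/4$. By (3), (ii) and (iv),

$$w_{kj}\le(d_{1j}/d_{kj})^\beta\le CL^{-D\beta}b^{-\beta}\qquad(x_j\in Z,\ k\ge2). \tag{13}$$

In particular, $u_{1j}\ge1/2$ on $Z$ for large $L$.

Now let $x_j\in Y$. Apply (10) to $Z\cup\{x_j\}$ and use (ii). For large $L$ this gives $d_{1j}\ge s_1a-nKa^{-\gamma}\ge s_1a/2$. Since $\lambda_j\le J<J_0$, equation (3) yields

$$w_{1j}\le\Bigl(\frac{2J_0}{s_1a}\Bigr)^{\beta}\qquad(x_j\in Y). \tag{14}$$

Every spanning set meets $Y$, so $\omega=\omega(w_1)$ also satisfies the bound (14).

*Step 3: the update of cluster 1.* Primes refer to $\Phi(\mathbf p)$. Since $S_1\succeq2^{-m}S_Z$, at least $D-r$ eigenvalues of $S_1$ are at least $2^{-m}s_1$. The others are at least $\sigma_{\min}(S_1)$, and $\sigma_{\min}(S_1)\le n\Delta^2\omega$ by Lemma 1. Therefore

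$$a'\ge\Bigl(\frac{2^{-m}s_1}{\sigma_{\min}(S_1)}\Bigr)^{1-r/D}\ge\mu a^\theta,\qquad \mu=\Bigl(\frac{2^{-m}s_1}{n\Delta^2}\Bigr)^{1-r/D}\Bigl(\frac{s_1}{2J_0}\Bigr)^{\theta}. \tag{15}$$

Condition (i) is preserved because $J$ does not increase and the new centres lie in $\operatorname{conv}X$. For (ii), equation (4) gives $\sum_jw_{1j}d_{1j}'=D\varphi_1$, so $d'_{1j}\le2^mD\varphi_1$ on $Z$. The two bounds in (6) imply $\varphi_1a'^\gamma\le n\Delta^2(n\Delta^2/s_0)^\gamma$. Hence $d_{1j}'\le\frac12Ka'^{-\gamma}$ on $Z$, and (ii) is preserved.

Since $\theta>1$, we may also take $L$ so large that (15) gives $a'\ge2a$.

*Step 4: the other clusters in case (a).* Let $A_Y=(\det S_Y)^{1/D}S_Y^{-1}$ and $b_0=\|A_Y\|+1$. Consider the subset of $\Omega$ on which

$$p_2=\dots=p_c,\qquad b<b_0,\qquad a^\gamma>(Lb_0)^D.$$

It is non-empty by Step 1. On it, $u_{kj}=(1-u_{1j})/(c-1)$ for $k\ge2$, so these prototypes remain equal. As $L\to\infty$, (13) and (14) show that $w_{kj}$ tends uniformly to $0$ on $Z$ and to $(c-1)^{-m}$ on $Y$. Thus $p_k'$ tends uniformly to $(\bar y,A_Y)$. For large $L$, condition (iii) and the bound $b<b_0$ are preserved. Since $a'\ge2a$, the subset is invariant under $\Phi$.

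*Step 5: the other clusters in case (b).* Lemma 2 gives $W_k\ge\omega(w_k)\ge C^{-1}b^{-\beta}$. By (13), the share of $W_k$ carried by $Z$ is at most $CL^{-D\beta}$. Hence $z_k'$ lies within $C\Delta L^{-D\beta}$ of $\operatorname{conv}Y$, and (iii) is preserved for large $L$.

Lemma 2 also gives $b'\le Cb^\theta$. Together with (15) and (iv), this shows

$$a'^\gamma\ge\mu^\gamma(Lb)^{D\theta}\ge C^{-1}L^{D(\theta-1)}(Lb')^D>(Lb')^D$$

for large $L$. So all of $\Omega$ is invariant.

*Step 6: the rate.* In both cases $a_t=\|A_1^{(t)}\|\to\infty$. By (7) and (15), $|\log a_{t+1}-\theta\log a_t|\le C$. Therefore $\theta^{-t}\log a_t$ converges. For every $t$, its limit is at least $\theta^{-t}\bigl(\log a_t-C/(\theta-1)\bigr)$, which is positive for large $t$. ■

**Proof of Observation 1:** Enlarge the $c$ covering flats to flats $H_1,\dots,H_c$ of codimension one. Choose $z_i\in H_i$, and let $A_i$ have eigenvalue $1/a$ along $H_i$ and $a^{D-1}$ across it. Letting $a\to\infty$ shows that $\inf J=0$. On the other hand, $J>0$ everywhere, because there are more than $c$ distinct points.

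The critical set of $J$ is definable. By cell decomposition [9] it is a finite union of connected $C^1$ manifolds, and $J$ is constant on each. So $J$ has finitely many critical values, all positive. For small $\varepsilon>0$, the set $\{J<\varepsilon\}$ is therefore open, non-empty and free of critical points. Fixed points are critical and $J$ does not increase, so no orbit starting in this set converges to a fixed point. ■

**Proof of Theorem 3:** (a) Let $Z=\{0,e_1,\dots,e_{D-1}\}$, where the $e_l$ are the unit vectors. Let $Y=e_D+\varepsilon Y_1$, where $Y_1$ consists of $cD+1$ points in general position. For small $\varepsilon>0$, the data $Z\cup Y$ are admissible and $r=1$. The hyperplane $H=\operatorname{fl}(Z)$ does not meet $\operatorname{conv}Y$.

Now $\theta=1$. As $\varepsilon\to0$, the quantities $s_1$ and $\Delta$ have positive limits, while $J_0\to0$. Fix $\varepsilon$ so that $\mu\ge2$ in (15). Steps 1–4 of the proof of Theorem 2 needed $\theta>1$ only to deduce $a'\ge2a$ from (15). That inequality now follows from $\mu\ge2$, so cluster 1 collapses.

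(b) Almost surely the data are in general position, and hence admissible for $n>cD$. Put $\bar\Delta=\max(1,\Delta)$. The moment condition and the Borel–Cantelli lemma give $\bar\Delta^6/n\to0$ almost surely.

Choose $\delta>0$ so that every set of either of the forms

$$\{x:(x-z)^\top A(x-z)<\delta\},\quad\det A=1,\qquad\qquad\{x:(v^\top(x-z))^2<\delta\},\quad\|v\|=1,$$

has probability at most $1/(4c)$. This is possible by absolute continuity. The ellipsoids have uniformly small volume, and so do the slabs within a fixed ball carrying almost all the probability.

Sublevel sets of quadratic polynomials form a Vapnik–Chervonenkis class, so their empirical frequencies converge uniformly, almost surely [19]. For large $n$, each of the above sets therefore contains at most $n/(2c)$ data points.

Consider any $\mathbf p$ with centres in $\operatorname{conv}X$, any $i$, and any unit vector $v$. Discard the data in the ellipsoids of the $c-1$ other clusters and in the slab given by $v$ and $z_i'$. At least $n/2$ points remain. They satisfy (11) with the present $\delta$, as well as $(v^\top(x_j-z_i'))^2\ge\delta$. Hence

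$$\sigma_{\min}(S_i)\ge C^{-1}n\,(\bar\Delta^2\|A_i\|)^{-\beta},$$

where $C$ is independent of $n$ and $\mathbf p$.

If $\omega(w_i)\ge1/n$, then (6) bounds $\|A_i'\|$ by a constant $R_n$ depending only on the data. Otherwise, since any $D+1$ points span, at most $D$ weights exceed $1/n$. Then $\|S_i\|\le(D+1)\bar\Delta^2$. Using $\beta(1-1/D)=1$, we obtain

$$\|A_i'\|\le\Bigl(\frac{\|S_i\|}{\sigma_{\min}(S_i)}\Bigr)^{1-1/D}\le C\Bigl(\frac{\bar\Delta^{2+2\beta}}n\Bigr)^{1-1/D}\|A_i\|.$$

Since $\beta\le2$, the coefficient is at most $1/2$ for large $n$. Thus $\|A_i'\|\le\max(R_n,\|A_i\|/2)$ in all cases. Every orbit is bounded, and Lemma 3 applies. ■

**Proof of Observation 2:** By Lemma 3 it suffices to exclude unbounded matrices, which can occur only for AGK and GK. Suppose that $\|A_i^{(t)}\|\to\infty$ along a subsequence. We may assume that $z_i^{(t)}\to z$ and that a leading unit eigenvector of $A_i^{(t)}$ tends to $v$. For AGK we choose coordinate vectors. Then $H=\{x:v^\top(x-z)=0\}$ is a proper flat.

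For $x_j\notin H$ we have $d_{ij}\to\infty$, and so $u_{ij}\to0$ by (3). The numbers $u_{kj}/(1-u_{ij})$, $k\ne i$, are memberships for $c-1$ clusters. Hence

$$J(\mathbf p^{(t)})\ge\min_{x_j\notin H}(1-u_{ij})^m\,J_\infty\longrightarrow J_\infty .$$

This contradicts the hypothesis, since $J$ does not increase. ■

**Proof of Theorem 4:** The clusters evolve independently, so it suffices to consider one. Both formulas in (8) give positive memberships, so $\Phi$ is always defined. After one step, $w_{ij}\ge C^{-1}\|A_i\|^{-\beta}$ for all $j$. Lemma 1 then gives (7), and the matrices are bounded if $\theta<1$.

The two memberships are the unique minimizers over $u\in[0,1]$ of $u^md_{ij}+\eta_i(1-u)^m$ and $u^md_{ij}+\eta_i(u^m-mu)$, respectively. Add the corresponding penalty to $Q$. It is definable and independent of $\mathbf p$, so the proof of Lemma 3 applies to the resulting reduced objective. This proves convergence.

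For $\theta>1$, take any extremal flat and use the notation of the proof of Theorem 2. Consider the non-empty open set defined by (ii) and $a>L$. For large $L$, formula (8) gives $u_{1j}\ge1/2$ on $Z$. It also gives $u_{1j}^{m-1}d_{1j}\le\eta_1$, so (14) holds with $\eta_1$ in place of $J_0$. Step 3 shows that the set is invariant, and Step 6 gives the rate. ■

## B Proofs concerning Attractive Fixed Points

**Proof of Theorem 5:** Near $p_i$ we use the coordinates

$$(\xi_i,E_i)\mapsto\bigl(z_i+A_i^{-1/2}\xi_i,\ A_i^{1/2}e^{E_i}A_i^{1/2}\bigr),\qquad E_i\in\mathcal S,\quad\operatorname{tr}E_i=0 .$$

At the fixed point, $S_i=\varphi_iA_i^{-1}$. By (4), the function $Q(\cdot,\mathcal U(\mathbf p))$ becomes $\sum_i(W_i\xi_i^\top e^{E_i}\xi_i+\varphi_i\operatorname{tr}e^{E_i})$. Its Hessian form at the origin is the positive definite form

$$N=\sum_i\tau_i^2,\qquad \tau_i=\bigl(2W_i\|\xi_i\|^2+\varphi_i\operatorname{tr}E_i^2\bigr)^{1/2}.$$

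Put $y_{ij}=A_i^{1/2}(x_j-z_i)$. The differentials of $\log d_{ij}$ and $u_{ij}$ are

$$\ell_{ij}=\frac{-2y_{ij}^\top\xi_i+y_{ij}^\top E_iy_{ij}}{d_{ij}},\qquad \dot u_{ij}=-\frac{u_{ij}}{m-1}\Bigl(\ell_{ij}-\sum_ku_{kj}\ell_{kj}\Bigr).$$

Let $F(\mathbf q,\mathbf q')=Q(\mathbf q,\mathcal U(\mathbf q'))$. By (3), its mixed second derivative at $(\mathbf p,\mathbf p)$ in directions $v,v'$ is $m\sum_{i,j}\lambda_j\ell_{ij}(v)\dot u_{ij}(v')$. This equals $-\beta\sum_j\lambda_j\operatorname{Cov}_j(\ell(v),\ell(v'))$, where the covariance is taken over $i$ with probabilities $u_{ij}$. The form is symmetric, and we denote it by $-B$. As quadratic forms,

$$N=\sum_i\tau_i^2,\qquad B=\beta\sum_j\lambda_j\sum_{i<k}u_{ij}u_{kj}(\ell_{ij}-\ell_{kj})^2 . \tag{16}$$

Differentiate the identities $\nabla_1F(\Phi(\mathbf q),\mathbf q)=0$ and $\nabla J(\mathbf q)=\nabla_1F(\mathbf q,\mathbf q)$. This shows that $\Phi$ has derivative $N^{-1}B$ and that $J$ has Hessian $N-B$. The derivative is self-adjoint and positive semidefinite for the inner product $N$, so its operator norm is $\varrho=\max B/N$. If $\varrho<1$, the fixed point is attractive and a strict local minimum. If $\varrho>1$, it is not a local minimum.

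The trace-free part of $y_{ij}y_{ij}^\top$ has squared Frobenius norm $(1-1/D)d_{ij}^2$. For GK and FCM, the linear functional $\sqrt{\lambda_j}\,\ell_{ij}$ therefore has squared norm

$$\frac{\lambda_j}{d_{ij}^2}\Bigl(\frac{2d_{ij}}{W_i}+\frac{\chi d_{ij}^2}{\varphi_i}\Bigr)=g_{ij}^2$$

with respect to $\tau_i$. For AGK this is an upper bound, because $E_i$ is restricted to a subspace. In all cases $\sqrt{\lambda_j}\,|\ell_{ij}|\le g_{ij}\tau_i$. Thus (16) gives $B\le\tau^\top M\tau\le\|M\|N$, and $\varrho\le\|M\|$.

From (9) we read off $M_{ii}=\beta\sum_ju_{ij}(1-u_{ij})g_{ij}^2$. The inequality $(s+t)^2\le2s^2+2t^2$ gives $\tau^\top M\tau\le2\sum_iM_{ii}\tau_i^2$, and hence $\|M\|\le2\max_iM_{ii}$.

Finally, restrict $B$ to perturbations of cluster $i$. It becomes $\beta\sum_ju_{ij}(1-u_{ij})\lambda_j\ell_{ij}^2$. For FCM and GK, its trace with respect to $N$ is exactly $M_{ii}$. Some direction therefore satisfies $B/N\ge M_{ii}/\dim\mathcal P$. ■

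**Proof of Corollary 2:** For FCM,

$$M_{ii}=\frac{2\beta}{W_i}\sum_ju_{ij}^m(1-u_{ij}),\qquad M_{ik}=\frac{2\beta}{\sqrt{W_iW_k}}\sum_j(u_{ij}u_{kj})^{(m+1)/2}\quad(i\ne k).$$

The second claim follows from $\|M\|\le2\max_iM_{ii}$.

By (3), $\|x_j-z_i\|/\|x_j-z_k\|=(u_{kj}/u_{ij})^{(m-1)/2}$. Hence $h_i$ is the $i$-th row sum of the non-negative matrix with entries $M_{ik}\sqrt{W_k/W_i}$. This matrix is similar to $M$, and its spectral radius is at most its largest row sum. Thus $\|M\|\le\|h\|_\infty$. ■

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

[2] H. Attouch, J. Bolte, P. Redont, and A. Soubeyran. Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka–Łojasiewicz inequality. *Mathematics of Operations Research*, 35(2):438–457, 2010.

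[3] R. Babuška, P. J. van der Veen, and U. Kaymak. Improved covariance estimation for Gustafson–Kessel clustering. In *Proc. of the IEEE Int. Conference on Fuzzy Systems*, pages 1081–1085, 2002.

[4] J. C. Bezdek. A convergence theorem for the fuzzy ISODATA clustering algorithms. *IEEE Trans. on Pattern Analysis and Machine Intelligence*, 2(1):1–8, 1980.

[5] J. C. Bezdek, R. J. Hathaway, M. J. Sabin, and W. T. Tucker. Convergence theory for fuzzy c-means: Counterexamples and repairs. *IEEE Trans. on Systems, Man, and Cybernetics*, 17(5):873–877, 1987.

[6] C. Biernacki and S. Chrétien. Degeneracy in the maximum likelihood estimation of univariate Gaussian mixtures with EM. *Statistics & Probability Letters*, 61:373–382, 2003.

[7] Chaomurilige, J. Yu, and M.-S. Yang. Analysis of parameter selection for Gustafson–Kessel fuzzy clustering using Jacobian matrix. *IEEE Trans. on Fuzzy Systems*, 23(6):2329–2342, 2015.

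[8] J. M. Danskin. *The Theory of Max-Min*. Springer, 1967.

[9] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[10] L. Gröll and J. Jäkel. A new convergence proof of fuzzy c-means. *IEEE Trans. on Fuzzy Systems*, 13(5):717–720, 2005.

[11] D. E. Gustafson and W. C. Kessel. Fuzzy clustering with a fuzzy covariance matrix. In *Proc. of the IEEE Conference on Decision and Control*, pages 761–766, 1979.

[12] R. J. Hathaway and J. C. Bezdek. Optimization of clustering criteria by reformulation. *IEEE Trans. on Fuzzy Systems*, 3(2):241–245, 1995.

[13] F. Höppner and F. Klawonn. A contribution to convergence theory of fuzzy c-means and derivatives. *IEEE Trans. on Fuzzy Systems*, 11(5):682–694, 2003.

[14] M. A. Ismail and S. Z. Selim. Fuzzy c-means: Optimality of solutions and effective termination of the algorithm. *Pattern Recognition*, 19(6):481–485, 1986.

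[15] T. Kim, J. C. Bezdek, and R. J. Hathaway. Optimality tests for fixed points of the fuzzy c-means algorithm. *Pattern Recognition*, 21(6):651–663, 1988.

[16] F. Klawonn and R. Kruse. Constructing a fuzzy controller from data. *Fuzzy Sets and Systems*, 85:177–193, 1997.

[17] R. Krishnapuram and J. M. Keller. A possibilistic approach to clustering. *IEEE Trans. on Fuzzy Systems*, 1(2):98–110, 1993.

[18] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 48(3):769–783, 1998.

[19] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.

[20] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9(4):1051–1094, 1996.
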